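\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Multi-User Blind Symmetric Private Information Retrieval of Long Files with Any Selection Rule and Any Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user blind symmetric private information retrieval, $M$ independent users hold private inputs that together specify one file. To resist $T$ colluding servers out of $N$, the known general high-rate schemes give up $T$ answers per user, and they stop working once $MT\geq N$. We let an arbitrary rule map the inputs onto $F$ files, and show that this loss can be bounded independently of $M$ and of the rule, provided that the files are sufficiently long and the servers share randomness. The schemes use one round and have zero error and perfect privacy. For replicated storage with $B$ Byzantine and $U$ unresponsive servers, the capacity is at least $1-\frac{2B+T(\log_{4/3}(FN)+2)}{N-U}$. When this bound is positive and $F\geq N$, its collusion term is optimal up to a constant factor for the worst rule. For $X$-secure storage in which each file is $(N,K+X)$ MDS coded, the capacity is $1-\frac{K+X+2B}{N-U}+o(1)$, uniformly in $M$ and the rule, when $T$ is fixed, $N,F\to\infty$, $\log F=o(N)$ and $N-U=\Omega(N)$. Long files are necessary: for bounded file size and fixed $N$ and $F$, almost every rule on $M\to\infty$ input bits allows rate at most $1/F+o(1)$.
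\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, blind privacy, secure multiparty computation, capacity, interference alignment, Lagrange encoding.
\end{IEEEkeywords}

\section{Introduction}
Private Information Retrieval (PIR) lets a user fetch a file from several servers without telling them which file it wants \cite{Chor}. For long files, efficiency is measured by the retrieval rate, the ratio of file size to download size. The supremum of achievable rates is the capacity \cite{SunJafar}. The model has been extended to coded storage \cite{BU}, and to secure storage with colluding, Byzantine and unresponsive servers \cite{JiaJafar,SunZhang}.

Lu, Jia and Jafar \cite{LJJ} introduced a version in which $M$ users each hold one coordinate of the file index and hide it from the servers and from each other. Zhu, Yan and Tang \cite{ZYT} extended it to $X$-secure $(N,K+X)$ MDS coded storage with $B$ Byzantine and $U$ unresponsive servers. When every user is protected against $T$ colluding servers, their Lagrange scheme has rate
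\begin{equation}\label{eq:old}
1-\frac{K+X+MT+2B-1}{N-U}.
\end{equation}
Both papers propose secure multiparty computation as an application, with the servers storing the table of a function and the users looking up its value at their inputs. The term $MT$ is a serious obstacle to this application, since it requires more servers than users. It also looks unavoidable. A general function of $M$ inputs has degree $M$, and servers can locally turn $T$-private shares of $M$ secrets into additive shares of their product only if $N>MT$ \cite{BIW}.

However, the table of a function usually has far fewer distinct entries than positions. A million voters may choose one of ten documents, or $M$ sealed bids may determine which of $M$ proposals is opened. We therefore consider $F$ files and a \emph{selection rule} $f$ that maps the users' inputs onto the file indices. The setting of \cite{LJJ,ZYT} is the case of a bijective rule. The rule may be arbitrarily complicated and may have degree $M$ even when $F=2$. The users share no randomness, and no two servers communicate. We ask whether each user must still cost $T$ servers.

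For sufficiently long files the answer is no. We prove the following in the one-round model of Section~\ref{sec:model}, where the servers share randomness, files are coded separately, and users do not collude with servers.
\begin{enumerate}
\item For replicated storage, every rule has capacity at least
\[
1-\frac{2B+T(\log_{4/3}(FN)+2)}{N-U},
\]
whatever the number of users (Theorem~\ref{thm:rep}). When this is positive, there are rules for which the collusion term must be at least $\frac T2\lfloor\log_2F\rfloor$ (Theorem~\ref{thm:cube}). For $F\geq N$, the worst-case cost of collusion is then $\Theta(T\log F)$ servers.
\item For secure MDS coded storage, let $T$ be fixed, $N,F\to\infty$, $\log F=o(N)$ and $N-U=\Omega(N)$. Then the capacity of every rule is
\[
1-\frac{K+X+2B}{N-U}+o(1),
\]
uniformly in the number of users (Corollary~\ref{cor}). In this regime any number of users can retrieve as efficiently as one user who knows the index.
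\item If $N$, $F$ and the file size are bounded, then almost every rule on $M\to\infty$ bits forces the users to download essentially the whole database (Theorem~\ref{thm:short}).
\end{enumerate}
The converses apply to nonlinear schemes as well. The achievability results are capacity statements, and the files in our constructions have length triply exponential in $M$ for binary inputs. They improve on \eqref{eq:old} when $M$ is large compared with $N$ and $F$, and they do not decide whether \eqref{eq:old} is optimal for bijective rules.

The main tool is a family of square matrices, one per file. The matrix of the selected file is invertible and all the others have small rank, although each row depends on only a few parities of an encoding of the inputs. Those parities can then take the place of the users in the Lagrange scheme. The matrices are defined in characteristic three, while parities are cheap to compute on shares in characteristic two. Our two schemes reconcile the characteristics in different ways.

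Section~\ref{sec:model} formulates the problem. Section~\ref{sec:scheme} constructs the schemes, and Section~\ref{sec:converse} proves the converses. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The privacy proofs are in the Appendix.

We write $[n]=\{1,\ldots,n\}$ and $A_{\mathcal S}=(A_n)_{n\in\mathcal S}$. Entropies of random variables are in $q$-ary units.

\section{System Model}\label{sec:model}
The database $\mathcal W$ consists of $F\geq2$ independent files $\mathbf W^{(i)}$, $i\in\Z_F$, each uniform on $\F_q^L$. Each file is encoded, with its own independent noise, into $N$ shares of $L/K$ symbols. Any $X$ shares are independent of the file, and any $K+X$ shares determine it. Server $n$ stores the collection $\mathcal Y_n$ of all $n$-th shares. Replication is the case $K=1$, $X=0$.

User $m\in[M]$ has an input $\theta_m$ in a finite set $\Theta_m$. A \emph{selection rule} is a map $f$ from $\Theta=\Theta_1\times\cdots\times\Theta_M$ onto $\Z_F$. On input $\theta=(\theta_1,\ldots,\theta_M)$, all users want $\mathbf W^{(f(\theta))}$. User $m$ has private randomness $\mathcal Z_m$. As in \cite{LJJ}, the servers share randomness $\widetilde{\mathcal Z}$ unknown to the users. All random variables are finite, and $\mathcal W$, the storage noise, $\widetilde{\mathcal Z},\mathcal Z_1,\ldots,\mathcal Z_M$ are independent.

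User $m$ sends server $n$ a query $Q_n^m$, computed from $(\theta_m,\mathcal Z_m)$. Server $n$ computes an answer $A_n$ from $Q_n=(Q_n^m)_{m\in[M]}$, $\mathcal Y_n$ and $\widetilde{\mathcal Z}$, and sends it to all users. For a given $T\geq1$, a scheme must meet three requirements.
\begin{itemize}
\item \textbf{Correctness:} For every $\theta$, each user $m$ recovers $\mathbf W^{(f(\theta))}$ without error from $\theta_m$, $\mathcal Z_m$ and the received answers, even if up to $U$ answers are missing and up to $B$ others are altered arbitrarily.
\item \textbf{User Privacy:} For every $m$ and every set $\mathcal T$ of at most $T$ servers, the distribution of $Q^m_{\mathcal T}$ does not depend on $\theta_m$.
\item \textbf{Blind Privacy and Server Privacy:} The conditional distribution of $A_{[N]}$ given $(\theta,\mathcal Z_{[M]},\mathcal W,\mathcal Y_{[N]})$ depends only on the value of $\mathbf W^{(f(\theta))}$.
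\end{itemize}
By the last requirement, the answers tell any coalition of users nothing beyond the content of the desired file, not even its index. As in \cite{ZYT}, corrupted answers are assumed not to disclose a server's state, and users do not collude with servers. Our schemes also handle unequal thresholds $T_m$, by taking $T=\max_mT_m$.

By user privacy, $H(A_n)$ does not depend on $\theta$. The retrieval rate is
\[
R=\frac LD,\qquad D=\max_{|\mathcal U|=U}\ \sum_{n\in[N]\setminus\mathcal U}H(A_n).
\]
The capacity $C_f$ is the supremum of $R$ over $q$, $L$, storage codes and schemes, and is zero if there is no scheme. Throughout, we put
\[
N_0=N-U-2B
\]
and assume $N_0\geq K+X$.

\section{Schemes for an Arbitrary Selection Rule}\label{sec:scheme}
We begin with three lemmas. The first aligns the undesired files, the second turns this alignment into private decoding, and the third is needed only for coded storage.

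\begin{Lemma}[Rank gap from few parities]\label{lem:gap}
Let $g:\F_2^\ell\to\Z_F$ be onto and let $k\geq1$. There are an integer $J$ and $J\times J$ matrices $\mathbf G_i(x)$ over $\F_3$, for $i\in\Z_F$ and $x\in\F_2^\ell$, with the following properties.
\begin{enumerate}
\item[(a)] The rank of $\mathbf G_i(x)$ is $J$ if $g(x)=i$, and $(3/4)^kJ$ otherwise.
\item[(b)] For every $p\in[J]$ there is a linear map $\chi_p:\F_2^\ell\to\F_2^k$ such that, for all $i$, row $p$ of $\mathbf G_i(x)$ depends on $x$ only through $\chi_p(x)$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
First let $k=1$. Let $\mathcal H$ be the set of all functions $h:\F_2^\ell\to\F_2$, and let $J=|\mathcal H|$. Let $g_i\in\mathcal H$ be the indicator of $g^{-1}(i)$, which is nonzero. Define subspaces of $\F_3^{\mathcal H}$ by
\begin{align*}
\mathcal C_i&=\{v: v(h+g_i)=v(h)\text{ for all }h\},\\
\mathcal S_x&=\{v: v(h)=0\text{ whenever }h(x)=1\}.
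\end{align*}
Both have dimension $J/2$. A vector lies in both exactly when it is constant on each of the $J/2$ pairs $\{h,h+g_i\}$ and vanishes on every pair with a member that takes the value $1$ at $x$. If $g_i(x)=1$, every pair has such a member. If $g_i(x)=0$, exactly half of the pairs do. Hence
\begin{equation}\label{eq:gap}
\dim(\mathcal C_i+\mathcal S_x)=\begin{cases}J,&g(x)=i,\\ 3J/4,&g(x)\neq i.\end{cases}
\end{equation}

Define the operator $\mathbf R(x)$ by $(\mathbf R(x)v)(h)=v(h_x)$, where $h_x(y)=h(y+x)$. Since $h_x(0)=h(x)$, we have $\mathcal S_x=\mathbf R(x)\mathcal S_0$. Also $\mathbf R(x+x')=\mathbf R(x)\mathbf R(x')$, so these operators are commuting involutions. The characteristic is odd, so they have a common eigenbasis. In that basis
\[
\mathbf R(x)=\mathrm{diag}\big((-1)^{\chi_1(x)},\ldots,(-1)^{\chi_J(x)}\big)
\]
for linear forms $\chi_p$ on $\F_2^\ell$. In the same coordinates, let the columns of $\mathbf C_i$ and $\mathbf S$ be bases of $\mathcal C_i$ and $\mathcal S_0$, and set
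\[
\mathbf G_i(x)=\big[\,\mathbf C_i\ \ \ \mathbf R(x)\mathbf S\,\big].
\]
Then (a) follows from \eqref{eq:gap}, and row $p$ depends only on $\chi_p(x)$.

For general $k$, take the $k$-th Kronecker power of each matrix. Ranks multiply, and each row of the power is a Kronecker product of $k$ original rows.
\end{IEEEproof}

\begin{Lemma}[Precoding]\label{lem:pre}
Let $r,r'\geq0$ be integers with $b=J-Fr-r'>0$. Fix a finite family of tuples $(i^*;\mathbf G_0,\ldots,\mathbf G_{F-1})$, where the $\mathbf G_i$ are $J\times J$ matrices over $\F_3$ with
\[
\rank\mathbf G_{i^*}\geq J-r',\qquad \rank\mathbf G_i\leq r\quad(i\neq i^*).
\]
For every sufficiently large power $q$ of $3$, there are $\mathbf E\in\F_q^{J\times b}$ and $\mathbf E'\in\F_q^{J\times r}$ such that, for each tuple in the family, the vector
\begin{equation}\label{eq:z}
z=\sum_{i\in\Z_F}\mathbf G_i(\mathbf Ew_i+\mathbf E'\zeta_i),\qquad w_i\in\F_q^b,\ \zeta_i\in\F_q^r,
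\end{equation}
determines $w_{i^*}$. Moreover, if the masks $\zeta_i$ are independent and uniform, then the distribution of $z$ depends only on the tuple and on $w_{i^*}$.
\end{Lemma}
\begin{IEEEproof}
For one tuple, let $\mathcal I=\sum_{i\neq i^*}\im\mathbf G_i\subseteq\F_q^J$. Its preimage $\mathcal I'$ under $\mathbf G_{i^*}$ has dimension at most $r'+(F-1)r=J-(b+r)$. We require that the columns of $[\mathbf E\ \mathbf E']$ be independent modulo $\mathcal I'$, and that $\im(\mathbf G_i\mathbf E')=\im\mathbf G_i$ for $i\neq i^*$. By the dimension bounds, each condition is implied by the nonvanishing of a nonzero polynomial of degree at most $J$ in the entries of $\mathbf E,\mathbf E'$. For large $q$, one choice therefore meets the conditions for all tuples.

By the first condition, $z$ modulo $\mathcal I$ determines $(w_{i^*},\zeta_{i^*})$. By the second, the sum of the terms with $i\neq i^*$ is uniform on $\mathcal I$ for all values of the $w_i$.
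\end{IEEEproof}

Our secret sharing will have one piece $y_\tau$ for each tuple $\tau\in[N]^T$. Server $n$ \emph{sees} this piece if $n$ is not an entry of $\tau$. For $\mathcal D\subseteq[N]$, a field-valued function of the pieces is \emph{$\mathcal D$-local} if it involves only pieces with $\tau\in\mathcal D^T$. Every server outside $\mathcal D$ can evaluate such a function. A function has \emph{width at most $d$} if it is a sum of $\mathcal D$-local functions for sets with $|\mathcal D|\leq d$. The width of a product is at most the sum of the widths, and every function has width at most $N$.

\begin{Lemma}[Parity in characteristic three]\label{lem:parity}
For each $T\geq0$ there is a constant $\gamma_T$ with the following property. For all $N$ and all $\mu\geq1/N$, some function $\Pi:\{\pm1\}^{[N]^T}\to\F_3$ of width at most $\gamma_T\mu^{3^{-T}}N$ equals $\prod_\tau y_\tau$ on all but at most a fraction $e^{-\mu N}$ of its inputs.
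\end{Lemma}
\begin{IEEEproof}
We use induction on $T$. For $T=0$ there is one piece, and it has width zero. Let $T\geq1$. If $\mu>1/64$, the exact product works as long as $\gamma_T\geq4$. Otherwise put $t=\lfloor4\sqrt\mu N\rfloor$, so that $3\sqrt\mu N\leq t\leq N/2$.

Let the pieces be uniform. The signs $\eta_n=\prod_{\tau'\in[N]^{T-1}}y_{(n,\tau')}$ are independent and uniform. If $w$ of them equal $-1$, then $\prod_\tau y_\tau=(-1)^w$. With $w_0=\lceil(N-t)/2\rceil$, the binomial theorem shows that
\[
P(w)=(-1)^{w_0}\sum_{j=0}^t(-2)^j\binom{w-w_0}{j}
\]
equals $(-1)^w$ for $w_0\leq w\leq w_0+t$. By Hoeffding's inequality, $w$ falls outside this range with probability at most $2e^{-t^2/(2N)}\leq\frac12e^{-\mu N}$.

By Vandermonde's identity, $P(w)$ is an integer combination of the $\binom wj$ with $j\leq t$. These are the elementary symmetric polynomials in the bits $(1-\eta_n)/2$. Over $\F_3$ we can thus write
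\[
P(w)=\sum_{\mathcal S\subseteq[N],\,|\mathcal S|\leq t}p_{\mathcal S}\prod_{n\in\mathcal S}\eta_n.
\]
There are at most $e^{NH_e(4\sqrt\mu)}$ terms, where $H_e$ is the binary entropy function in nats.

For nonempty $\mathcal S$, the monomial $\prod_{n\in\mathcal S}\eta_n$ is the product of the independent uniform signs
\[
y^{\mathcal S}_{\tau'}=\prod_{n\in\mathcal S}y_{(n,\tau')},\qquad\tau'\in[N]^{T-1}.
\]
Replace it by the function that the induction hypothesis gives for $\mu'=2\mu+H_e(4\sqrt\mu)$, and call the resulting sum $\Pi$. The probability that some replacement is wrong is at most $e^{-2\mu N}\leq\frac12e^{-\mu N}$. This gives the error bound.

A $\mathcal D$-local function of the $y^{\mathcal S}_{\tau'}$ is an $(\mathcal S\cup\mathcal D)$-local function of the original pieces. Since $H_e(4\sqrt\mu)=O(\sqrt\mu\ln(1/\mu))$, we have $\mu'\leq\gamma\mu^{1/3}$ for an absolute constant $\gamma\geq1$. The width of $\Pi$ is therefore at most
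\[
t+\gamma_{T-1}(\mu')^{3^{1-T}}N\leq(4+\gamma\gamma_{T-1})\mu^{3^{-T}}N,
\]
and we take $\gamma_T=4+\gamma\gamma_{T-1}$.
\end{IEEEproof}

\subsection{Queries and Header}\label{sec:header}
Both schemes use the same queries, and their answers start with the same header. The header tells the users how to decode without revealing anything about the inputs. Assume $N_0>T$.

Let $\mathbf e(\theta_m)\in\F_2^{\Theta_m}$ be the indicator vector of $\theta_m$. User $m$ chooses a uniformly random decomposition
\[
\mathbf e(\theta_m)=\sum_{\tau\in[N]^T}u_{m,\tau}
\]
and sends each server the pieces that it sees.

Identify each $\Theta_m$ with a cyclic group. From their common randomness, the servers draw uniform $\omega\in\Theta$ and $\sigma\in\Z_F$, and uniform tables $\Psi_1,\ldots,\Psi_M:\Theta\to\Z_F$. Define
\[
\Phi(a')=f(a'-\omega)+\sigma+\sum_{m\in[M]}\Psi_m(a'),\qquad a'\in\Theta.
\]
The \emph{transcript} consists of the table $\Phi$ and one part for each user $m$. That part contains $a_m=\theta_m+\omega_m$ and the restriction of $\Psi_m$ to $\{a':a'_m=a_m\}$. Write the transcript as a string $x\in\F_2^\ell$, with each part in its own fixed positions. With $a=(a_1,\ldots,a_M)$, the transcript determines
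\begin{equation}\label{eq:g}
g(x)=\Phi(a)-\sum_{m\in[M]}\Psi_m(a)=f(\theta)+\sigma.
\end{equation}
Set $g=0$ on strings that are not transcripts. The map $g$ is public and onto.

For fixed common randomness, the part of user $m$ is a function of $\theta_m$, and hence a linear function of $\mathbf e(\theta_m)$. So $x=x^0+\sum_m\mathbf P_m\mathbf e(\theta_m)$, where all servers know $x^0$ and the binary matrices $\mathbf P_m$. The servers draw a common uniform decomposition $x^0=\sum_\tau v_\tau$ and define
\begin{equation}\label{eq:pieces}
x_\tau=v_\tau+\sum_{m\in[M]}\mathbf P_mu_{m,\tau},\qquad\text{so that}\qquad\sum_\tau x_\tau=x.
\end{equation}
The \emph{header} is $\mathbf x=(x_\tau)_\tau$. Each server computes the pieces of the header that it sees and includes them in its answer. Every piece arrives from at least $N-T-U\geq2B+1$ servers, so the users recover $\mathbf x$ by majority. The length of the header does not depend on $q$ or $L$.

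Finally, the servers relabel the files as $\mathbf V^{(i)}=\mathbf W^{(i-\sigma)}$. By \eqref{eq:g}, it remains to deliver $\mathbf V^{(g(x))}$.

\subsection{Lagrange Storage and Delivery}\label{sec:lagrange}
We use the storage code of \cite{ZYT}. Fix an integer $d\geq0$ such that
\begin{equation}\label{eq:lambda}
\lambda=N_0-K-X+1-d\geq1.
\end{equation}
In a sufficiently large field, choose distinct elements $\alpha_n$ for $n\in[N]$ and $\beta_{j,s}$ for $j\in[\lambda]$, $s\in[K+X]$. A \emph{block} is a $\lambda\times K$ matrix. Its row $j$ is encoded by the polynomial $\varphi_j$ of degree less than $K+X$ that takes the entries of the row at $\beta_{j,1},\ldots,\beta_{j,K}$ and noise symbols at $\beta_{j,K+1},\ldots,\beta_{j,K+X}$. Server $n$ holds the values $\varphi_j(\alpha_n)$. For stored files the noise is uniform. The code is linear, and a block known to all servers can be encoded locally with zero noise.

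\begin{Lemma}\label{lem:deliver}
Suppose that the servers hold encodings of finitely many blocks $\mathbf B_l$, and let $c_l$ be public functions of the header of width at most $d$. By sending $K$ symbols each, the servers can deliver $\mathbf B=\sum_lc_l(\mathbf x)\mathbf B_l$ despite $B$ errors and $U$ erasures. Given everything except the fresh common randomness used in this step, the distribution of these symbols depends only on $\mathbf B$.
\end{Lemma}
\begin{IEEEproof}
Write $c_l=\sum_{|\mathcal D|\leq d}c_{l,\mathcal D}$, with each $c_{l,\mathcal D}$ being $\mathcal D$-local. For $j\in[\lambda]$ and $s\in[K]$, put
\[
Q^s_{l,j}(\alpha)=\sum_{\mathcal D}c_{l,\mathcal D}(\mathbf x)\prod_{n\in\mathcal D}\frac{\alpha-\alpha_n}{\beta_{j,s}-\alpha_n},\qquad
\phi_j^s(\alpha)=\prod_{j'\in[\lambda]\setminus\{j\}}\frac{\alpha-\beta_{j',s}}{\beta_{j,s}-\beta_{j',s}}.
\]
Then $Q^s_{l,j}(\beta_{j,s})=c_l(\mathbf x)$. Server $n$ can compute $Q^s_{l,j}(\alpha_n)$, because the terms with $n\in\mathcal D$ vanish at $\alpha_n$.

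Let $\varphi_{l,j}$ encode row $j$ of $\mathbf B_l$. For each $s$, the servers draw a fresh polynomial $\psi^s$, uniform among those of degree less than $N_0$ that vanish at $\beta_{1,s},\ldots,\beta_{\lambda,s}$. Server $n$ sends the value at $\alpha_n$ of
\[
A^s(\alpha)=\sum_l\sum_{j\in[\lambda]}\phi_j^s(\alpha)Q^s_{l,j}(\alpha)\varphi_{l,j}(\alpha)+\psi^s(\alpha).
\]
The degree is at most $(\lambda-1)+d+(K+X-1)=N_0-1$. The answers thus form a word of a Reed--Solomon code of distance $U+2B+1$, and the users recover $A^s$. Its value at $\beta_{j,s}$ is entry $(j,s)$ of $\mathbf B$. Because of $\psi^s$, the polynomial $A^s$ is uniform among the polynomials of degree less than $N_0$ with these $\lambda$ values.
\end{IEEEproof}

\subsection{Example for Illustration}
Take two replicated files, $N=100$, $T=1$ and $B=U=0$. Any number of users select a file by any rule. After the query phase, each server knows $99$ of the $100$ pieces of $x$.

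Use Lemma~\ref{lem:gap} with $k=14$. In the vector \eqref{eq:z}, the undesired file occupies a fraction $(3/4)^{14}<0.018$ of the dimensions, and the mask of the desired file takes an equal fraction. Every coordinate of $z$ depends on $14$ parities of $x$, so each server can list its $2^{14}$ possible values. The servers rewrite these values as bit strings. In characteristic two, the indicator of the correct list position has width at most $14$. Lemma~\ref{lem:deliver} then delivers $86$ coordinates, from independent copies of $z$, for every $100$ symbols downloaded. The rate approaches
\[
0.86\big(1-2(3/4)^{14}\big)>0.82.
\]
In comparison, \eqref{eq:old} gives no positive rate for $M\geq100$.

\subsection{General Construction for Replicated Storage}\label{sec:rep}
Let $K=1$ and $X=0$. Choose $k\geq1$ with $kT<N_0$ and $F(3/4)^k<1$, and put $d=kT$ in \eqref{eq:lambda}. Apply Lemma~\ref{lem:gap} to the map $g$ in \eqref{eq:g}. Then apply Lemma~\ref{lem:pre} to the tuples $(g(x);\mathbf G_0(x),\ldots,\mathbf G_{F-1}(x))$, with
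\[
r=(3/4)^kJ,\qquad r'=0,\qquad b=\big(1-F(3/4)^k\big)J.
\]
Each file consists of $\lambda$ stripes in $\F_q^b$, where $q$ is a large power of $3$. For stripe $j$, let $z_j$ be the vector \eqref{eq:z}, with $w_i$ equal to stripe $j$ of $\mathbf V^{(i)}$ and with fresh common masks.

Let $q'$ be the least power of $2$ exceeding $q$, and fix any injection $\iota:\F_q\to\F_{q'}$. Fix $p\in[J]$. For each $y$ in the image of $\chi_p$, every server can compute the values that coordinate $p$ of $z_1,\ldots,z_\lambda$ would take if $\chi_p(x)=y$. This uses Lemma~\ref{lem:gap}(b) and the fact that all servers know the files and masks. Applying $\iota$ to these values gives a block $\mathbf B_{p,y}\in\F_{q'}^{\lambda\times1}$.

Over $\F_{q'}$, the indicator of the event $\chi_p(x)=y$ is
\[
c_{p,y}(\mathbf x)=\prod_{t=1}^k\Big(1+y_t+\sum_\tau\chi_p(x_\tau)_t\Big).
\]
Each factor has width at most $T$, so the product has width at most $kT$. For every $p$, the servers deliver $\sum_yc_{p,y}(\mathbf x)\mathbf B_{p,y}=\mathbf B_{p,\chi_p(x)}$ by Lemma~\ref{lem:deliver} over $\F_{q'}$. The users invert $\iota$ to obtain $z_1,\ldots,z_\lambda$. They know $x$ from the header, so they recover $\mathbf V^{(g(x))}$ by Lemma~\ref{lem:pre}.

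\begin{Theorem}\label{thm:rep}
Let $K=1$ and $X=0$. For every $M$, every selection rule $f$, and every integer $k\geq1$ with $kT<N_0$,
\begin{equation}\label{eq:rep}
C_f\geq\Big(1-\frac{2B+kT}{N-U}\Big)\big(1-F(3/4)^k\big).
\end{equation}
In particular,
\begin{equation}\label{eq:rep2}
C_f\geq1-\frac{2B+T\big(\log_{4/3}(FN)+2\big)}{N-U}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
We may assume that the bound in question is positive. In the scheme above, $L=\lambda b$ and $\lambda=N_0-kT$. Each server sends $J$ symbols of $\F_{q'}$, where $q'<2q$, and at most $\ell N^T$ header bits. Thus $H(A_n)\leq J+o(1)$ as $q\to\infty$, which gives \eqref{eq:rep}. For \eqref{eq:rep2}, take $k=\lceil\log_{4/3}(FN)\rceil$, so that $F(3/4)^k\leq1/N\leq T/(N-U)$. Privacy is proved in the Appendix.
\end{IEEEproof}

\subsection{General Construction for Secure Coded Storage}\label{sec:coded}
The map $\iota$ is not linear, so it cannot be applied to coded shares. We now keep the data in characteristic three and approximate the parities by Lemma~\ref{lem:parity}. The approximation changes only a few rows of each matrix, and the precoder absorbs this change. Set
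\[
k=\lceil\log_{4/3}(4FN)\rceil,\qquad\mu=\frac{\ln(2^{k+3}FN)}N,\qquad d=\lfloor\gamma_T\mu^{3^{-T}}N\rfloor,
\]
and assume $N_0>T$ and \eqref{eq:lambda}. Take $\mathbf G_i(x)$ from Lemma~\ref{lem:gap} and $\Pi$ from Lemma~\ref{lem:parity}.

By Fourier expansion over $\F_3$, row $p$ of $\mathbf G_i(x)$ is a sum of fixed vectors multiplied by characters $(-1)^{\chi(x)}$. Here $\chi$ ranges over the at most $2^k$ linear combinations of the components of $\chi_p$. Let $\Xi$ be the set of sign vectors $\xi\in\{\pm1\}^{[N]^T}$ with product $1$. For $\xi\in\Xi$, define $\mathbf G_{i,\xi}(\mathbf x)$ by making the replacement
\[
(-1)^{\chi(x)}\ \longmapsto\ \Pi\Big(\big(\xi_\tau(-1)^{\chi(x_\tau)}\big)_\tau\Big)
\]
in every row. Let $\widetilde{\mathbf G}_i(\mathbf x)$ be the direct sum of these matrices over $\xi\in\Xi$. It has order $\widetilde J=|\Xi|J$, and its entries have width at most $d$.

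Fix any header and any $\chi$. As $\xi$ runs through $\Xi$, the argument of $\Pi$ runs through all sign vectors with product $(-1)^{\chi(x)}$. These are half of all sign vectors, so the replacement is wrong for at most a fraction $2e^{-\mu N}$ of the $\xi$. Consequently, for \emph{every} header, $\widetilde{\mathbf G}_i(\mathbf x)$ differs from the direct sum of $|\Xi|$ copies of $\mathbf G_i(x)$ in at most
\[
2^{k+1}e^{-\mu N}\widetilde J=\frac{\widetilde J}{4FN}
\]
rows. Changing one row changes the rank by at most one, and $(3/4)^k\leq1/(4FN)$. Lemma~\ref{lem:pre} therefore applies to the tuples $(g(x);\widetilde{\mathbf G}_0(\mathbf x),\ldots,\widetilde{\mathbf G}_{F-1}(\mathbf x))$, with
\begin{equation}\label{eq:b}
r=r'=\Big\lfloor\frac{\widetilde J}{2FN}\Big\rfloor,\qquad b=\widetilde J-(F+1)r\geq\Big(1-\frac1N\Big)\widetilde J.
\end{equation}

Let $q$ be a large power of $3$. Each file is a column of $b$ blocks over $\F_q$, stored as in Section~\ref{sec:lagrange}. For each $i$, the servers draw a column $\boldsymbol\zeta_i$ of $r$ common uniform blocks. By linearity, they can compute encodings of the $\widetilde J$ blocks of $\mathbf E\mathbf V^{(i)}+\mathbf E'\boldsymbol\zeta_i$. They then use Lemma~\ref{lem:deliver} to deliver each of the $\widetilde J$ blocks of
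\[
\mathbf z=\sum_{i\in\Z_F}\widetilde{\mathbf G}_i(\mathbf x)\big(\mathbf E\mathbf V^{(i)}+\mathbf E'\boldsymbol\zeta_i\big).
\]
Each of the $\lambda K$ positions within a block gives one instance of \eqref{eq:z}. The users know the header, so they recover $\mathbf V^{(g(x))}$ without error.

\begin{Theorem}\label{thm:coded}
For each $T\geq1$ there is a constant $c_T$ such that, for all $N,K,X,B,U$ with $N_0\geq K+X$, every $M$, and every selection rule $f$,
\[
C_f\geq1-\frac{K+X+2B+\Delta}{N-U},\qquad\Delta=c_TN\Big(\frac{\log_2(FN)}N\Big)^{3^{-T}}.
\]
\end{Theorem}
\begin{IEEEproof}
Since $\mu=O(\log_2(FN)/N)$, we can choose $c_T$ so that $\Delta\geq\max\{d,T\}$ for all $N$ and $F$. If the claimed bound is positive, then $N_0>T$ and \eqref{eq:lambda} holds. We have $L=b\lambda K$, and each server sends $\widetilde JK$ symbols besides the header. Letting $q\to\infty$ and using \eqref{eq:b} gives
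\[
C_f\geq\frac{\lambda}{N-U}\Big(1-\frac1N\Big)\geq\frac{\lambda-1}{N-U}=1-\frac{K+X+2B+d}{N-U}.
\]
Privacy is proved in the Appendix.
\end{IEEEproof}

\subsection{Complexity Analysis}
User $m$ uploads at most $N^T|\Theta_m|$ bits to each server, and its queries do not depend on the rule or on the other users. The transcript has $\ell=O(M|\Theta|\log F)$ bits, and $J=2^{k2^\ell}$. The file length and the computation are correspondingly large. Theorem~\ref{thm:short} below shows that some growth of the file size with $M$ is unavoidable.

Apart from the header, the coded scheme uses $Fr\lambda K$ common random symbols for masks and $\widetilde JK(K+X+d-1)$ for the polynomials $\psi^s$. As $q\to\infty$, its secrecy rate $H(\widetilde{\mathcal Z})/L$ therefore tends to at most
\[
\frac N{N-1}\Big(\frac{K+X+d-1}{\lambda}+\frac1{2N}\Big).
\]
This is essentially the expression in \cite{ZYT}, with $d$ in place of $MT$.

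\section{Converse Bounds}\label{sec:converse}
The bounds in this section do not use blind privacy or server privacy. We start with a standard consequence of zero-error decoding (see, e.g., \cite{SunZhang}) and a coupling of the queries.

\begin{Lemma}\label{lem:erase}
For any set $\mathcal N$ of $N_0$ servers, $\mathbf W^{(f(\theta))}$ is a function of $(\theta,\mathcal Z_{[M]},A_{\mathcal N})$.
\end{Lemma}
\begin{IEEEproof}
Fix $\theta$ and $\mathcal Z_{[M]}$, and take two realizations of $(\mathcal Y_{[N]},\widetilde{\mathcal Z})$ with the same answers on $\mathcal N$. Among the other servers, let $U$ be silent, let $B$ answer according to the first realization, and let $B$ answer according to the second. This received word can occur under either realization, so both have the same desired file.
\end{IEEEproof}

\begin{Lemma}\label{lem:couple}
Assign to each user a set of at most $T$ servers. The executions of a scheme on all inputs $\theta\in\Theta$ can be defined on one probability space, with the same storage and the same $\widetilde{\mathcal Z}$, so that each has its original distribution and the following hold. The users' randomness in all executions is jointly independent of the files, the storage noise and $\widetilde{\mathcal Z}$. The queries of user $m$ depend on $\theta$ only through $\theta_m$. Its queries to its assigned servers are the same in all executions.
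\end{Lemma}
\begin{IEEEproof}
Independently for each user, sample its queries to its assigned servers. By user privacy, their distribution is the same for all inputs. Then, for each value of $\theta_m$, sample a copy of $\mathcal Z_m$ conditioned on producing these queries on that input.
\end{IEEEproof}

We also use an averaging step. Suppose that fixed weights $w_1,\ldots,w_{N_0}\geq0$ satisfy $L\leq\sum_tw_tH(A_{n_t})$ for every list $n_1,\ldots,n_{N_0}$ of distinct servers. Averaging over all lists within a fixed set of $N-U$ servers gives
\begin{equation}\label{eq:avg}
R\leq\frac{w_1+\cdots+w_{N_0}}{N-U}.
\end{equation}

\subsection{Asymptotic Capacity for Coded Storage}
\begin{Theorem}\label{thm:upper}
Every selection rule satisfies
\[
C_f\leq1-\frac{K+X+2B-K/F}{N-U}.
\]
\end{Theorem}
\begin{IEEEproof}
Split any $N_0$ servers into sets $\mathcal X,\mathcal K,\mathcal R$ of sizes $X$, $K$ and $N_0-X-K$. Given the shares of a file on $\mathcal X$, its shares on $\mathcal K$ consist of $L$ symbols and carry $L$ symbols of information about the file. They are therefore conditionally uniform and determined by the file.

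Put $\Gamma=(\mathcal Y_{\mathcal X},\widetilde{\mathcal Z},\mathcal Z_{[M]})$. Files are coded separately, so the answers of the servers in $\mathcal K$ are independent given $\Gamma$ and any one file. For an input with $f(\theta)=i$, Lemma~\ref{lem:erase} now gives
\begin{align*}
L&\leq I(\mathbf W^{(i)};A_{\mathcal K}\mid\Gamma)+\sum_{n\in\mathcal R}H(A_n)\\
&\leq\sum_{n\in\mathcal K}I(\mathbf W^{(i)};A_n\mid\mathcal Y_{\mathcal X},\widetilde{\mathcal Z},Q_n)+\sum_{n\in\mathcal R}H(A_n).
\end{align*}
By user privacy, each mutual information in the last line has the same value for all inputs $\theta$. The files are independent under its conditioning, so its sum over $i$ is at most $H(A_n)$. Since $f$ is onto, we may average over $i$ to obtain
\[
L\leq\frac1F\sum_{n\in\mathcal K}H(A_n)+\sum_{n\in\mathcal R}H(A_n).
\]
The claim follows from \eqref{eq:avg}.
\end{IEEEproof}

\begin{Corollary}\label{cor}
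Fix $T$. Let $N,F\to\infty$ with $\log F=o(N)$, $N-U=\Omega(N)$ and $N_0\geq K+X$. Then, uniformly over $M$, the input sets and the selection rule,
\[
C_f=1-\frac{K+X+2B}{N-U}+o(1).
\]
\end{Corollary}
\begin{IEEEproof}
Both $\Delta$ in Theorem~\ref{thm:coded} and $K/F$ in Theorem~\ref{thm:upper} are $o(N)$.
\end{IEEEproof}

\subsection{The Logarithmic Loss Is Necessary}
Take disjoint groups of users $\mathcal M_1,\ldots,\mathcal M_\kappa$. Give each group two possible joint inputs, and fix the inputs of all other users. If this can be done so that the $2^\kappa$ resulting inputs select distinct files, we say that $f$ \emph{contains a $\kappa$-cube}. For example, let $\Theta_m=\Z_F$, $f(\theta)=\sum_m\theta_m$ and $M\geq\log_2F$. Letting user $t$ choose between $0$ and $2^{t-1}$ gives a $\lfloor\log_2F\rfloor$-cube.

\begin{Theorem}\label{thm:cube}
If $f$ contains a $\kappa$-cube and $T\leq N_0$, then
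\[
C_f\leq\frac{N_0}{N-U}\,2^{-\lfloor\kappa T/N_0\rfloor}.
\]
If in addition $\kappa T\leq N_0$, then
\[
C_f\leq1-\frac{2B+\kappa T/2}{N-U}.
\]
\end{Theorem}
\begin{IEEEproof}
Arrange any set $\mathcal N$ of $N_0$ servers in a cycle. Let $\mathcal T_1,\ldots,\mathcal T_\kappa$ be consecutive intervals of length $T$, wrapping around if necessary, and let server $n$ lie in $e_n$ of them. Apply Lemma~\ref{lem:couple}, assigning $\mathcal T_t$ to every user in $\mathcal M_t$.

Across the $2^\kappa$ executions of the cube, the answer of server $n$ does not depend on the choices of $e_n$ groups. It is therefore enough to list $2^{\kappa-e_n}$ answers of that server. By Lemma~\ref{lem:erase}, the listed answers and the users' randomness determine $2^\kappa$ distinct files. That randomness is independent of the files, so
\[
2^\kappa L\leq\sum_{n\in\mathcal N}2^{\kappa-e_n}H(A_n).
\]
We always have $e_n\geq\lfloor\kappa T/N_0\rfloor$. If $\kappa T\leq N_0$, then $e_n=1$ for $\kappa T$ servers and $e_n=0$ for the rest. Both bounds follow from \eqref{eq:avg}.
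\end{IEEEproof}

\begin{Remark}
For replicated storage, write $\inf_{M,f}C_f=1-\frac{2B+\Delta^*}{N-U}$, the infimum being over all rules onto $F$ files. Whenever the bound \eqref{eq:rep2} is positive, Theorems~\ref{thm:rep} and~\ref{thm:cube} give
\[
\tfrac12T\lfloor\log_2F\rfloor\leq\Delta^*\leq T\big(2.41\log_2(FN)+2\big).
\]
In that range, $\Delta^*=\Theta(T\log F)$ for $F\geq N$. Theorem~\ref{thm:cube} also shows that the condition $\log F=o(N)$ in Corollary~\ref{cor} is necessary already for $K=1$ and $X=B=U=0$.
\end{Remark}

\subsection{Long Files Are Necessary}
\begin{Theorem}\label{thm:short}
Fix $N$, $F$, an integer $\Lambda\geq2$ and $\varepsilon\in(0,1)$. Let $f:\{0,1\}^M\to\Z_F$ be uniformly random. With probability tending to one as $M\to\infty$, the map $f$ is onto and every scheme for $f$ with $q^L\leq\Lambda$ has
\[
R\leq\frac1{(1-\varepsilon)F}.
\]
\end{Theorem}
\begin{IEEEproof}
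Divide the users into $N$ groups, each of size at least $\lfloor M/N\rfloor$. A \emph{cylinder intersection} is a set $\bigcap_{n\in[N]}\mathcal E_n\subseteq\{0,1\}^M$ in which membership in $\mathcal E_n$ does not depend on the inputs of group $n$. There are at most $2^{N2^{M-\lfloor M/N\rfloor}}$ such sets.

Let $P$ be the number of partitions of a set of size $\Lambda^F$, and put $\delta=\varepsilon P^{-N}$. On a fixed set of density at least $\delta$, the map $f$ misses some value with probability at most $Fe^{-\delta2^M/F}$. By the union bound, with probability tending to one, $f$ takes all $F$ values on every cylinder intersection of density at least $\delta$. Fix such an $f$ and a scheme with $q^L\leq\Lambda$.

Apply Lemma~\ref{lem:couple}, assigning server $n$ to the users of group $n$. Condition on the users' randomness, the storage noise and $\widetilde{\mathcal Z}$. On input $\theta$, the answer of server $n$ is now a function of the database. Its fibers form a partition $\pi_n(\theta)$ of the set of databases, and this partition does not depend on the inputs of group $n$. The map $\theta\mapsto(\pi_1(\theta),\ldots,\pi_N(\theta))$ therefore has at most $P^N$ level sets, each a cylinder intersection. Those of density less than $\delta$ cover at most a fraction $\varepsilon$ of the inputs.

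Fix a set $\mathcal U$ of $U$ silent servers, and consider any other level set. Every file is selected by some input in it. By correctness, every file is then constant on each cell of the common refinement of the partitions $\pi_n$, $n\notin\mathcal U$. So for each input in this level set, the answers determine the whole database and have conditional entropy $FL$. Averaging over inputs and over the conditioning gives $D\geq(1-\varepsilon)FL$.
\end{IEEEproof}

\begin{Remark}
The optimality theorem of \cite{LJJ} assumes bounded file size, and its authors expected this restriction not to affect the asymptotic capacity of their problem. For general selection rules it matters a great deal. Take $N=F=1000$, $T=K=1$ and $X=B=U=0$. With $k=44$, Theorem~\ref{thm:rep} gives $C_f>0.95$ for every rule. With bounded files, almost every rule allows rate at most $0.001+o(1)$ as $M\to\infty$.
\end{Remark}

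\section{Related Work and Comparison}\label{sec:related}
The schemes of \cite{LJJ,ZYT} can be used with any selection rule, by letting the servers repeat file $f(\theta)$ at position $\theta$ of the table. Table~\ref{tab} compares the resulting rates with ours. Those schemes need only short files and small fields, and they remain preferable when $M$ is small.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.7}
\centering
\caption{Capacity lower bounds for an arbitrary selection rule}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Scheme & Setting & Lower bound\\ \hline
\cite{LJJ} & $K=1$, $B=U=0$ & $1-\frac{X+MT}N$\\ \hline
\cite{ZYT} & secure coded & $1-\frac{K+X+2B+MT-1}{N-U}$\\ \hline
Theorem~\ref{thm:rep} & replicated & $1-\frac{2B+T(\log_{4/3}(FN)+2)}{N-U}$\\ \hline
Theorem~\ref{thm:coded} & secure coded, $T$ fixed, $\log F=o(N)$ & $1-\frac{K+X+2B+o(N)}{N-U}$\\ \hline
\end{tabular}
\end{table}

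In homomorphic secret sharing, Fosli, Ishai, Kolobov and Wootters \cite{FIKW} showed that $1-dT/N$ is the optimal download rate of linear schemes for polynomials of degree $d$, and that nonlinear reconstruction can do better in special cases. Our results are consistent with their bound and with the threshold of \cite{BIW}. Our decoder depends nonlinearly on the header, and the long output is always one of only $F$ stored strings.

The closest precursor of Lemma~\ref{lem:gap} is amortized conditional disclosure of secrets, due to Applebaum, Arkis, Raykov and Vasudevan \cite{AARV} and to Applebaum and Arkis \cite{AA}. For very long secrets, the latter paper handles every predicate with at most four bits per party per secret bit. The ideas of indexing coordinates by all Boolean functions and of pairing functions that differ by the target predicate come from these works. Disclosing each file separately in this way, however, costs download proportional to $F$. The further steps here are to diagonalize the translation action, so that each row depends on one parity, and to amplify the rank gap until all files fit in little more than the space of one. Wang and Ulukus \cite{WU} relate conditional disclosure of several secrets to single-user symmetric PIR with two servers.

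Several other components are known. The queries use replicated secret sharing \cite{ISN}. Lemma~\ref{lem:deliver} combines the answer polynomial of \cite{ZYT} with the share conversion of Cramer, Damg{\aa}rd and Ishai \cite{CDI}. The transcript is a private simultaneous messages protocol in the style of Feige, Kilian and Naor \cite{FKN}. Much shorter protocols of that kind for public Boolean functions were recently found by Ball, Podolskii and Prior \cite{BPP}, but the length of the transcript does not affect our rates. Lemma~\ref{lem:pre} is a generic precoding argument of the type used in secure network coding \cite{CY}. The interpolation step in Lemma~\ref{lem:parity} is standard for probabilistic polynomials \cite{AW}. Two characteristics are also combined, for a different purpose, in matching-vector PIR \cite{DG}.

Among the converses, Theorem~\ref{thm:upper} adapts the independence argument of Banawan and Ulukus \cite{BU}. Theorem~\ref{thm:cube} follows the counting method for simultaneous messages \cite{BGKL}, and Theorem~\ref{thm:short} uses the cylinder intersections of \cite{BNS}.

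\section{Conclusion}\label{sec:conclusion}
For long files and servers with common randomness, the cost of collusion in multi-user blind symmetric PIR can be bounded in terms of $F$, $N$ and $T$ alone. With replicated storage and $F\geq N$, it is $\Theta(T\log F)$ servers for the worst rule, as long as \eqref{eq:rep2} is positive. With secure coded storage, the capacity is asymptotically the single-user capacity in the regime of Corollary~\ref{cor}.

Three questions remain open. The first is the best constant in front of $T\log_2F$, which lies between $1/2$ and $2.41$ when $\log N=o(\log F)$ and \eqref{eq:rep2} is positive. The second is whether a loss of $O(T\log(FN))$ is also achievable from coded storage. The third is how fast the file length must grow with the number of users.

\appendix[Proof of Privacies]
\begin{Lemma}
The schemes of Sections~\ref{sec:rep} and~\ref{sec:coded} satisfy the storage constraints, user privacy, blind privacy and server privacy.
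\end{Lemma}
\begin{IEEEproof}
\emph{Storage.} A server stores $\lambda$ symbols per block of $\lambda K$ symbols, and any $K+X$ evaluations determine each $\varphi_j$. Given the file, $\varphi_j$ is a fixed polynomial plus the product of $\prod_{s\in[K]}(\alpha-\beta_{j,s})$ and a uniform polynomial of degree less than $X$. Its values at any $X$ of the $\alpha_n$ are therefore uniform.

\emph{User privacy.} For a set of at most $T$ servers, some tuple $\tau$ has all of them among its entries. None of them receives $u_{m,\tau}$, and the other pieces of user $m$ are jointly uniform for every $\theta_m$.

\emph{Blind privacy and server privacy.} Fix $\theta$, $\mathcal Z_{[M]}$, $\mathcal W$ and $\mathcal Y_{[N]}$. We expose the common randomness in three stages.

First consider the header. The point $a=\theta+\omega$ is uniform. Given $a$, the disclosed restrictions of the $\Psi_m$ are uniform, and given these, $\sigma$ makes $\Phi(a)$ uniform. For each $a'\neq a$, choose $m$ with $a'_m\neq a_m$. The value $\Psi_m(a')$ is not disclosed and occurs in no entry of $\Phi$ other than $\Phi(a')$. So the remaining entries of $\Phi$ are also uniform and independent, and the distribution of $x$ does not depend on anything that we fixed. By \eqref{eq:pieces}, the header is a uniform decomposition of $x$, whatever the $u_{m,\tau}$ are. Hence $\mathbf x$ has one fixed distribution.

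Next condition on all randomness used for the header, and expose the masks. Different instances of \eqref{eq:z} use independent masks. By Lemma~\ref{lem:pre}, the joint distribution of all the vectors $z$ depends only on $\mathbf x$ and on the value of $\mathbf V^{(g(x))}=\mathbf W^{(f(\theta))}$.

Finally condition on the masks as well, and expose the polynomials $\psi^s$, which are fresh in each use of Lemma~\ref{lem:deliver}. By that lemma, the distribution of all remaining answer symbols depends only on the vectors $z$. Composing the three stages shows that the distribution of $A_{[N]}$ depends only on the value of $\mathbf W^{(f(\theta))}$.
\end{IEEEproof}

\end{document}
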